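# Limits of Influentiality in Large Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal order can be read from marginal distributions when changes are *influential*, that is, when a change in one mechanism shifts the marginal of every descendant. We study how large the smallest of these shifts can be, over all diagrams and parameters. We consider discrete models in which each variable has at most $d\ge2$ parents, ignores them with probability at least $1-\tau>0$, and has conditional probabilities of at least a constant $\eta>0$. If some variable has $a$ ancestors, the smallest shift is $O(a^{-\omega})$, where $\omega=1/2$ for $d\tau>1$ and $\omega=\log(1/\tau)/\log d\ge1$ for $d\tau\le1$. We construct models that come arbitrarily close to this exponent when $\eta$ is a small enough constant. The optimal exponent therefore jumps from $1$ to $1/2$ at $d\tau=1$.

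## 1 Introduction

A change in the mechanism of a variable can alter only the marginals of that variable and its descendants. [Tian and Pearl, 2001] turned this fact into a discovery method, which tests the marginals for change and orders the variables accordingly. To read "no change" as "not a descendant", they assumed *influentiality*: the marginal of every descendant moves. With finite samples, it must move by some margin $\gamma$, and later methods make this explicit. [Bello and Honorio, 2018] decide ancestry among $n$ variables with $O(\gamma^{-2}\log n)$ samples per query, and [Chevalley et al., 2024] derive causal orders from shifts that exceed a given threshold.

Tian and Pearl named the failure of influentiality in large networks as one of the two main obstacles to their method, but did not quantify it. Bad networks are easy to find, since a shift fades exponentially along a noisy chain. For the related assumption of strong faithfulness, [Uhler et al., 2013] showed that bad parameters can fill much of the parameter space. Neither observation tells us how large $\gamma$ can be when the diagram, the parameters and the changes are all chosen in its favor.

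We determine the optimal exponent for discrete models whose conditional probabilities are bounded away from zero. Suppose that each variable has at most $d$ parents and consults them with probability at most $\tau<1$, and that some variable has $a$ ancestors. Then $\gamma=O(a^{-\omega})$, where

$$
\omega=\begin{cases}1/2 & \text{if } d\tau>1,\\ \log(1/\tau)/\log d & \text{if } d\tau\le 1.\end{cases}\qquad(1)
$$

For every $\epsilon>0$, a margin of order $a^{-\omega-\epsilon}$ is attainable if the lower bound on the probabilities is a small enough constant. No exponent strictly between $1/2$ and $1$ occurs in Eq. (1). For example, with two parents per variable and $\tau=0.49$, some shift is always $O(a^{-1.02})$. With $\tau=0.51$, all shifts can be $\Omega(a^{-0.501})$, even when the variables lie on one directed path, so that each must influence every later one.

The ideas behind the proofs come from economics and from the theory of noisy computation. For independent causes, a square-root bound on average influence is known from the study of pivotal players [Al-Najjar and Smorodinsky, 2000]. Our Theorem 1 carries it over to causal models by a standard orthogonality argument. [Evans and Schulman, 1999] and [Polyanskiy and Wu, 2017] bounded the information that a noisy network transmits from one source. Our Theorem 2 adapts the percolation induction of the latter paper so that all variables act as competing sources. This adds $1/2$ to the exponent given by a one-source bound, which we need at $d\tau=1$ and for binary variables. The constructions use restoration by majority [von Neumann, 1956], amplification as in [Valiant, 1984], and a layout like that of parallel prefix circuits [Ladner and Fischer, 1980]. They must meet a requirement that reliable circuits do not face: every auxiliary gate is itself a variable, which must respond to all its ancestors and influence all its descendants.

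## 2 Causal Models and Influence

A *causal model* consists of a DAG over finitely many discrete variables and a *mechanism* $P(x|pa_X)$ for each variable $X$ given its parents $Pa_X$. The joint distribution $P$ is the product of the mechanisms. We write $r_X$ for the number of states of $X$, and we do not count a variable among its own ancestors or descendants. A *mechanism change* at $X$ replaces $P(x|pa_X)$ by any other table $P'(x|pa_X)$, and the resulting joint distribution is denoted by $P_X$. Throughout, $d\ge2$, $0<\tau<1$ and $\eta>0$.

**Definition 1 (Noisy Model)** *A causal model is a $(d,\tau,\eta)$-model if every variable $X$ has at most $d$ parents, every entry $P(x|pa_X)$ is at least $\eta$, and*

$$\sum_x\min_{pa_X}P(x|pa_X)\ge1-\tau.\qquad(2)$$

Eq. (2) holds exactly when the mechanism can be written as $(1-\tau)\nu(x)+\tau Q(x|pa_X)$ for a distribution $\nu$ and a table $Q$. In this sense $X$ ignores its parents with probability $1-\tau$. Note that $r_X\le1/\eta$. No condition is placed on the table introduced by a change, so interventions that fix a value are allowed.

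**Definition 2 (Influence)** *The influence $I(X,Y)$ is the largest total variation distance between $P_X(Y)$ and $P(Y)$ over all mechanism changes at $X$. A model is $\gamma$-influential if each variable has a single change that moves the marginals of all its descendants by at least $\gamma$ in total variation.*

In a $\gamma$-influential model, $I(X,Y)\ge\gamma$ whenever $X$ is an ancestor of $Y$. Here each change is applied to the original model. Changes that accumulate are treated in Section 6.

We write $\ell(p)=\log(1/p)/\log d$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed numerical parameters of a statement, but never on the model or its size.

## 3 Limitations on Influence

In this section we fix a model whose entries are all at least $\eta$, a topological order, a variable $Y$, and one change at each ancestor $X$ of $Y$. Sums over $X$ range over these ancestors, and expectations and $L^2$ norms refer to $P$.

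### 3.1 Competition among ancestors

Define

$$h_X=\frac{P'(X|Pa_X)}{P(X|Pa_X)}-1,\qquad w_X=E[h_X^2],\qquad u_X=\sum_y\frac{(P_X(y)-P(y))^2}{P(y)}.$$

Then $P_X=(1+h_X)P$. Thus $w_X$ is the $\chi^2$ divergence that the change produces in the joint distribution, and $u_X$ is the divergence visible in the marginal of $Y$. We have $0<w_X\le1/\eta$. By Cauchy–Schwarz, the marginal of $Y$ moves by at most $\sqrt{u_X}/2$ in total variation. Hence a change that attains $I(X,Y)$ satisfies

$$I(X,Y)^2\le\frac{1}{4\eta}\,\frac{u_X}{w_X}.\qquad(3)$$

**Theorem 1** *For any diagram, $\sum_X u_X/w_X\le r_Y-1$. In particular, $\sum_X I(X,Y)^2\le(r_Y-1)/(4\eta)$.*

*Proof:* Each $h_X$ has mean zero given the variables preceding $X$, so the functions $h_X$ are orthogonal. Let $f_y=1\{Y=y\}-P(y)$. Then $P_X(y)-P(y)=E[h_Xf_y]$, and Bessel's inequality gives

$$\sum_X\frac{(P_X(y)-P(y))^2}{w_X}\le\|f_y\|^2=P(y)(1-P(y)).$$

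Divide by $P(y)$ and sum over $y$. The second claim follows from Eq. (3). □

### 3.2 Competition under noise

Theorem 1 takes no account of the distance that a change must travel. We say that a model has *contraction* $\kappa$ if

$$\mathrm{Var}(E[g|Z])\le\kappa\,\mathrm{Var}(g)$$

for every variable $Z$, every distribution of $Pa_Z$, and every function $g$ of $Pa_Z$, when $Z$ is drawn from its mechanism.

Declare each vertex *open* independently with probability $p$. Call a directed path open if all its vertices after the first are open, and let $\pi_p(X,Y)$ be the probability that an open path leads from $X$ to $Y$.

**Theorem 2 (Percolation Bound)** *If the model has contraction $\kappa$ and $\kappa<p\le1$, then*

$$\sum_X\frac{u_X}{w_X\,\pi_p(X,Y)}\le\frac{p}{p-\kappa}\,(r_Y-1).\qquad(4)$$

*Proof:* Let $H=\sum_Xc_Xh_X$ with arbitrary real coefficients. For a variable $Z$ that is not an ancestor of $Y$, set $c_Z$, $h_Z$ and $w_Z$ to zero. The *cluster* of a set $S$ of variables consists of $S$ and all vertices with an open path into $S$. Define

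$$J(S)=\|E[H|S]\|^2,\qquad \Phi(S)=\sum_Zc_Z^2w_Z\Pr(Z\text{ is in the cluster of }S).$$

We claim that

$$J(S)\le\frac{p}{p-\kappa}\,\Phi(S).\qquad(5)$$

Both sides vanish for $S=\emptyset$. Otherwise we use induction on the position of the last variable $Z$ of $S$. Put $S'=S\setminus\{Z\}$ and $U=S'\cup Pa_Z$, both of which precede $Z$. The cluster of $S$ consists of $Z$ together with the cluster of $U$ if $Z$ is open, or the cluster of $S'$ if it is not. Those two clusters depend only on earlier vertices, so

$$\Phi(S)=(1-p)\Phi(S')+p\,\Phi(U)+c_Z^2w_Z.\qquad(6)$$

Let $g=E[H|U]$ and $g'=E[H|S']=E[g|S']$. We have $E[H|U,Z]=g+c_Zh_Z$. Indeed, terms of $H$ later than $Z$ vanish under both conditionings. Earlier terms are independent of $Z$ given $U$. The function $h_Z$ is determined by $(U,Z)$ and has mean zero given $U$. It follows that

$$E[H|S]=g'+E[g-g'|S]+c_ZE[h_Z|S].$$

The last two terms have mean zero given $S'$, so they are orthogonal to $g'$. For each value of $S'$, $g$ is a function of $Pa_Z$, and $Z$ is still drawn from its mechanism. Applying contraction for each such value and averaging gives

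$$\|E[g-g'|S]\|^2\le\kappa\|g-g'\|^2=\kappa\,(J(U)-J(S')).$$

By the triangle inequality, and then Cauchy–Schwarz with weights $\kappa/p$ and $1-\kappa/p$,

$$
\begin{aligned}
J(S)&\le J(S')+\Big(\sqrt{\kappa(J(U)-J(S'))}+|c_Z|\sqrt{w_Z}\Big)^2\\
&\le(1-p)J(S')+p\,J(U)+\frac{p}{p-\kappa}\,c_Z^2w_Z.
\end{aligned}
$$

Comparison with Eq. (6) proves Eq. (5).

Now fix a state $y$, let $\Delta_X=P_X(y)-P(y)$, and choose $c_X=\Delta_X/(w_X\pi_p(X,Y))$. Both $E[Hf_y]$ and $\Phi(\{Y\})$ then equal

$$W=\sum_X\frac{\Delta_X^2}{w_X\pi_p(X,Y)}.$$

Since $f_y$ is a function of $Y$, we have $W^2\le\|f_y\|^2J(\{Y\})$. Eq. (5) therefore gives $W\le\frac{p}{p-\kappa}P(y)(1-P(y))$. Divide by $P(y)$ and sum over $y$. □

### 3.3 The exponent of decay

To apply Theorem 2, we need to count paths and to bound the contraction.

**Lemma 1** *Suppose that every variable has at most $d$ parents and $0<dp<1$. Let $A$ be a set of $a\ge1$ ancestors of $Y$.*

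1. *Some $X\in A$ has $\pi_p(X,Y)=O(a^{-\ell(p)})$.*
2. *If the model has contraction $\kappa<p$, some $X\in A$ has $I(X,Y)=O(a^{-(1+\ell(p))/2})$.*

*Proof:* Let $t=\max(0,\lfloor\log_d(a/2)\rfloor)$, and let $A'$ contain the members of $A$ whose shortest directed path to $Y$ has length at least $t$. At most $d^j$ paths of length $j$ end at $Y$. Hence $|A'|\ge a/2$, and since $t\ge\log_da-2$,

$$\sum_{X\in A'}\pi_p(X,Y)\le\sum_{j\ge t}(dp)^j=O(a^{1-\ell(p)}).$$

Averaging over $A'$ proves the first claim. By Cauchy–Schwarz and Eqs. (3) and (4),

$$\Big(\sum_{X\in A'}I(X,Y)\Big)^2\le\sum_{X\in A'}\frac{I(X,Y)^2}{\pi_p(X,Y)}\;\sum_{X\in A'}\pi_p(X,Y)=O(a^{1-\ell(p)}).$$

Taking square roots and averaging proves the second. □

A bound of the form $I(X,Y)^2=O(\pi_p(X,Y))$, applied to one source at a time, would give only the exponent $\ell(p)/2$. As $dp$ approaches 1, that exponent tends to $1/2$, whereas the one in Lemma 1(2) stays above 1.

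**Lemma 2** *A $(d,\tau,\eta)$-model has contraction $\tau(1-\eta)$.*

*Proof:* Fix a distribution of $Pa_Z$, let $\bar P(z)$ be the resulting distribution of $Z$, and let $E[g]=0$. Put $m(z)=\min_{pa_Z}P(z|pa_Z)$ and $R_z=P(z|Pa_Z)-m(z)\ge0$. Then

$$\mathrm{Var}(E[g|Z])=\sum_z\frac{(E[gR_z])^2}{\bar P(z)}\le\sum_zE[g^2R_z]\,\frac{\bar P(z)-m(z)}{\bar P(z)}.$$

The last fraction is at most $1-\eta$, and $\sum_zR_z\le\tau$ by Eq. (2). □

**Theorem 3 (Decay of Influence)** *In a $(d,\tau,\eta)$-model, every set of $a\ge1$ ancestors of a variable $Y$ contains an $X$ with $I(X,Y)=O(a^{-\omega})$, where $\omega$ is given by Eq. (1).*

*Proof:* For $d\tau>1$ this follows from Theorem 1.

For $d\tau=1$, choose $p$ with $\tau(1-\eta)<p<\tau$. Then $\ell(p)>1$, so Lemmas 1(2) and 2 give an exponent greater than $1=\omega$.

For $d\tau<1$ we use a disagreement coupling [van den Berg and Maes, 1994]. Generate samples of $P$ and $P_X$ together. Each variable other than $X$ is open with probability $\tau$. If it is not open, it receives the same draw from $\nu$ in both samples. If it is open, it is drawn from $Q$, with the same result whenever its parents agree. The two values of $Y$ can then differ only if an open path leads from $X$ to $Y$. Hence $I(X,Y)\le\pi_\tau(X,Y)$, and Lemma 1(1) applies. □

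Equivalently, only $O(\gamma^{-1/\omega})$ ancestors are able to move a given marginal by $\gamma$, however large the network is.

## 4 Constructing Influential Models

We now show that the exponent in Theorem 3 cannot be raised.

### 4.1 At and below the threshold

**Theorem 4** *Let $d\tau\le1$ and $\epsilon>0$. There is an $\eta>0$ such that, for every $a\ge2$, some $(d,\tau,\eta)$-model on $O(a)$ binary variables is $\Omega(a^{-\omega-\epsilon})$-influential and has a variable with at least $a$ ancestors.*

*Proof:* Take a complete $d$-ary tree of depth $t=\lceil\log_da\rceil$, directed toward a single sink. Fix $\tau_1<\tau$ and a small $\delta>0$. A parentless variable equals 1 with probability $\delta$ and 0 otherwise. Every other variable is the OR of its parents with probability $\tau_1$, and is otherwise drawn like a parentless one. This is a $(d,\tau,\eta)$-model with $\eta=(1-\tau_1)\delta$.

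By induction, each variable equals 1 with probability at most $q=\delta/(1-d\tau_1)$. Fixing $X=1$ raises $P(X=1)$ by at least $1-q$. Parents are independent, so each subsequent edge multiplies the shift by $\tau_1$ times the probability that the other parents are all 0. This factor is at least $\rho=\tau_1(1-q)^{d-1}$. Every descendant therefore moves by at least $(1-q)\rho^t=\Omega(a^{-\ell(\rho)})$. Choose $\tau_1$ close to $\tau$, and then $\delta$ small, so that $\ell(\rho)\le\omega+\epsilon$. □

### 4.2 Amplifying a shift

When $d\tau>1$, a shift that has been weakened by noise can be restored. In this subsection the states are either $\{-1,0,1\}$ or $\{-1,1\}$. Call a mechanism *regular* if it has the following properties.

1. All its entries are positive.
2. Negating all parents negates the output in distribution.
3. Raising a parent weakly raises the output in stochastic order.
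4. For each parent, some setting of the other parents makes the mean output strictly increasing in that parent.

For a fixed $q$, let $\mu_s$ be the distribution with probabilities $(q\pm s)/2$ at $\pm1$ and $1-q$ at 0. Its mean is $s$. We take $0<q<1$ for three states and $q=1$ for two.

**Definition 3 (Amplifier)** *An amplifier is a regular mechanism with $d$ parents, together with a value of $q$, such that independent parents with distribution $\mu_0$ give an output with distribution $\mu_0$, and independent parents with distribution $\mu_s$ give an output with mean $\lambda s+O(s^2)$, where $\lambda>1$.*

The next lemma lets opposite votes cancel into a blank, as in the three-state majority protocol of [Angluin et al., 2008].

**Lemma 3** *If $1/d<\tau_1<1$, there is a three-state amplifier that ignores its parents with probability $1-\tau_1$.*

*Proof:* Let $S$ be the sum of the parents. With probability $\tau_1$, output $\mathrm{sign}(S)$, where $\mathrm{sign}(0)=0$. Otherwise output $\pm1$ with probability $\delta/2$ each and 0 with probability $1-\delta$. This mechanism is regular for $0<\delta<1$.

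For independent parents with distribution $\mu_0$, put $\psi(q)=\tau_1\Pr(S\ne0)$. We have $\psi(0)=0$, $\psi'(0)=d\tau_1>1$ and $\psi(1)<1$. So $\psi$ has a largest fixed point $q_0\in(0,1)$, and $\psi(q)<q$ for $q_0<q\le1$. At $q_0$ we have $\tau_1E|S|>\psi(q_0)=q_0$, since $|S|\ge2$ with positive probability.

Choose $q$ slightly above $q_0$, so that $\tau_1E|S|>q$ still holds and $\delta=(q-\psi(q))/(1-\tau_1)$ lies in $(0,1)$. The output then has distribution $\mu_0$. Since $\mu_s(x)=\mu_0(x)(1+sx/q)$, differentiation at $s=0$ gives $\lambda=\tau_1E|S|/q>1$. □

Fix an amplifier and a number $0<\zeta\le q/2$. An *averaging node* has one or two parents and is drawn from $\mu_{\zeta\bar x}$, where $\bar x$ is the average of its parents. It is regular, and it ignores its parents with probability $1-\zeta$.

For $K=2^k$, a *tally* with inputs $x_1,\dots,x_K$ is the following tree, directed toward its output $Z$. The upper part is a complete $d$-ary tree of amplifiers with $j$ layers. Each of the $d^j$ parents of its lowest layer is the top of a separate complete binary tree of averaging nodes with $K$ leaves. In each binary tree, the $i$th leaf has the single parent $x_i$. The inputs are not counted as nodes of the tally.

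**Lemma 4** *There is a constant $c_0\in(0,1]$, depending only on the amplifier, such that for every $K=2^k$ some choice of $j$ gives a tally with the following properties when its inputs are independent with distribution $\mu_0$.*

1. *$E[Z|x_i]=\beta x_i$ for each $i$, where $\beta\ge c_0/\sqrt K$.*
2. *Fixing any input or node at 1 gives each of its descendants in the tally a mean of at least $c_K$, for some $c_K\in(0,1]$.*

*Proof:* Let $F(\mu)$ be the output distribution of the amplifier on independent parents with distribution $\mu$. By symmetry, $F(\mu_s)$ has probabilities $(q\pm\lambda s)/2+O(s^2)$ at $\pm1$. Fix $\lambda'\in(1,\lambda)$. There is then an $s_0\in(0,q/\lambda']$ such that $F(\mu_s)$ stochastically dominates $\mu_{\lambda's}$ for $0<s\le s_0$. Since $F$ preserves stochastic order, for every $s\in(0,q]$ the iterate $F^j(\mu_s)$ dominates $\mu_{s'}$ with $s'=\min((\lambda')^js,s_0)$.

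Let $S=\sum_ix_i$. Given the inputs, the tops of the binary trees are independent with distribution $\mu_s$, where $s=\zeta^{k+1}S/K$. Choose $j\ge1$ with $(\lambda')^j\zeta^{k+1}/K\ge s_0$. Then the conditional mean of $Z$ is at least $s_0$ when $S>0$ and, by symmetry, at most $-s_0$ when $S<0$.

The function $E[Z|x_i]$ is odd, so it equals $\beta x_i$. The coefficient is the same for all $i$, because $Z$ depends on the inputs only through $S$. By Hölder's inequality,

$$Kq\beta=E[ZS]\ge s_0E|S|\ge s_0\frac{(ES^2)^{3/2}}{(ES^4)^{1/2}}\ge s_0\frac{(Kq)^{3/2}}{\sqrt3\,K}.$$

This proves the first claim with $c_0=s_0\sqrt{q/3}$.

For the second claim, let the leaves read arbitrary fixed values. Raise one of these values, or the fixed value of one node, from $-1$ to 1. At each later node on the path to $Z$, the parents off the path have full support and are independent of the parent on it. By regularity and induction, the distribution of that node rises in stochastic order and its mean rises strictly. An input can be raised one leaf at a time, so it too strictly raises the mean of each descendant. After averaging over the remaining inputs, the means under $-1$ and 1 are negatives of each other, so the latter is positive. Let $c_K$ be the least of these finitely many means. □

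A tally can be very large. This does not affect the exponent, because its size depends only on $K$, while the loss $c_0$ relative to the square-root law does not depend on $K$.

### 4.3 Above the threshold

We arrange tallies recursively along one directed path.

**Algorithm 1 (Constructing a Block)**
*Input: a level $t\ge0$ and a tally with $K\ge2$ inputs.*
*Output: a DAG on a list of variables, whose first member is its entry and whose last is its exit.*

1. If $t=0$, return a single variable.
2. List a new entry, then $K$ blocks $B_1,\dots,B_K$ of level $t-1$, then the nodes of a new tally in postorder, then a new exit.
3. Add the edges of the tally, using the exits of $B_1,\dots,B_K$ as its inputs.
4. Add edges from the new entry to the entry of each $B_i$ and to the new exit.
5. Join each variable to the next one in the list, if they are not already joined.

No variable has more than $d$ parents. Entries, exits and tally leaves have at most two. Every other tally node immediately follows one of its parents in postorder, so step 5 gives it no new parent.

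**Theorem 5 (Influential Total Order)** *Let $d\tau>1$. There is an $\eta>0$, depending only on $d$ and $\tau$, with the following property. For every $\epsilon>0$ and $a\ge1$, there is an $\Omega(a^{-1/2-\epsilon})$-influential $(d,\tau,\eta)$-model on $a+1$ six-state variables that all lie on one directed path.*

*Proof:* Choose $\tau_1\in(1/d,\tau)$ and take the amplifier of Lemma 3. Choose $0<\zeta\le\min(\tau_1,q/2)$ with $(1-\tau_1)(1-\zeta)\ge1-\tau$. Build a block of level $T=\lceil\log_K(a+1)\rceil$ from the tally of Lemma 4, with $K$ to be chosen later. It has at least $a+1$ variables.

*The model.* Each variable $V$ is a pair $(C_V,D_V)\in\{-1,0,1\}\times\{-1,1\}$, whose coordinates are independent given $Pa_V$. The first coordinate collects changes and the second displays them.

For an entry, including a block of level 0, $C_V$ is drawn from $\mu_0$ regardless of the parents. For a tally node, it follows the tally's mechanism applied to first coordinates. For the exit of a block of positive level, it is an averaging node of the first coordinates of that block's entry and tally output. The second coordinate is specified by

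$$E[D_V|Pa_V]=\frac{\zeta}{2d}\sum_{U\in Pa_V}(C_U+D_U).\qquad(7)$$

The left side of Eq. (2) is at least $(1-\tau_1)(1-\zeta)\ge1-\tau$, and all table entries are at least some $\eta(d,\tau)>0$. By symmetry, all coordinates have mean zero. The first coordinates in a block depend on nothing outside it. Hence the inputs of each tally are independent with distribution $\mu_0$, and they remain independent after an intervention.

Now fix a variable $X$ at $(1,1)$, and take all expectations under this intervention. By monotonicity every first coordinate has nonnegative mean, and by Eq. (7) so does every second coordinate.

*Collecting the change.* In the smallest block containing $X$, the variable $X$ is the exit, the entry, or a tally node. In each case the first coordinate of the exit has mean at least $\zeta c_K/2$, by Lemma 4(2). Passing to the exit of the next enclosing block multiplies this mean by $\zeta\beta/2$, by Lemma 4(1). Thus, if $U$ is $X$ or the exit of any block containing $X$,

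$$E[C_U]\ge\frac{\zeta c_K}{2}\Big(\frac{\zeta c_0}{2\sqrt K}\Big)^T.\qquad(8)$$

*Displaying the change.* The *frame* of a block of positive level consists of its entry, its exit, its tally, and the entries and exits of its $K$ sub-blocks. A frame has at most $L$ members, where $L$ does not depend on the level, and consecutive members are joined by an edge.

Let $Y$ follow $X$ in the list, and let $B$ be the smallest block containing both. If $X$ lies in a sub-block of $B$, let $U$ be the exit of that sub-block, and otherwise let $U=X$. Then $U$ is in the frame of $B$ and precedes $Y$. Within $L$ steps along the frame we reach either $Y$ or the entry of the sub-block containing $Y$. In the latter case, at most $T$ steps from entry to entry and at most $L$ steps along another frame lead to $Y$. Applying Eq. (7) along this path, and then Eq. (8), gives

$$E[D_Y]\ge\Big(\frac{\zeta}{2d}\Big)^{T+2L}E[C_U]\ge c'_K\Big(\frac{c_1}{\sqrt K}\Big)^T,$$

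where $c'_K>0$ does not depend on $T$, and $c_1=\zeta^2c_0/(4d)$ depends on neither $T$ nor $K$.

The marginal of $Y$ has moved by at least $E[D_Y]/2$. Choose $K$ so that $c_1\ge K^{-\epsilon}$. Since $K^T\le K(a+1)$, the shift is $\Omega(a^{-1/2-\epsilon})$. Finally, keep only the first $a+1$ variables, which leaves their distributions unchanged. □

## 5 Binary Variables with Symmetric Noise

Theorems 4 and 5 choose $\eta$ to be small. We now consider the opposite extreme, $\eta=(1-\tau)/2$ with variables in $\{-1,1\}$. We call these *binary $(d,\tau)$-models*. Equivalently, each variable has at most $d$ parents and its conditional mean always lies in $[-\tau,\tau]$. Here the transition is governed by $d\tau^2$.

Let $m_d$ be the mean absolute value of a sum of $d$ independent fair signs. The central binomial formula gives $m_d\ge\sqrt{d/2}$ and $m_d\sim\sqrt{2d/\pi}$.

**Theorem 6 (Binary Models)** *Let $\epsilon>0$ and $a\ge2$.*

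1. *If $\tau m_d>1$, and in particular if $d\tau^2>2$, some binary $(d,\tau)$-model is $\Omega(a^{-1/2-\epsilon})$-influential and has a variable with at least $a$ ancestors.*
2. *If $d\tau^2<1$, let $\omega'=1/2+\ell(\tau)>1$. In every binary $(d,\tau)$-model, any $a$ ancestors of $Y$ include an $X$ with $I(X,Y)=O(a^{-\omega'+\epsilon})$. Some such model is $\Omega(a^{-\omega'-\log 2/(2\log d)})$-influential and has a variable with at least $a$ ancestors.*

*Proof:* Consider the noisy majority mechanism, whose conditional mean is $\tau$ times the sign of the sum of $d$ parents. It is regular, and the computation in Lemma 3 gives $\lambda=\tau m_d$.

If $\tau m_d>1$, it is an amplifier. Take $\zeta=\min(\tau,1/2)$, and form a complete $K$-ary tree of tallies of depth $T=\lceil\log_Ka\rceil$, with independent fair signs as the lowest inputs. All means are zero. Fixing $X=1$ affects a later tally only through one of its inputs, and the conditional mean of each node in that tally is an odd, hence linear, function of that input. By Lemma 4, every descendant of $X$ acquires a mean of at least $c_K^2(c_0/\sqrt K)^T$. Choosing $K$ with $c_0\ge K^{-\epsilon}$ proves the first claim.

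For the second claim, let $m=E[Z|Pa_Z]$ and $\bar m=E[m]$, under any distribution of $Pa_Z$. Since $Z$ is binary,

$$\mathrm{Var}(E[g|Z])=\frac{\mathrm{Cov}(g,m)^2}{1-\bar m^2}\le\frac{\tau^2-\bar m^2}{1-\bar m^2}\,\mathrm{Var}(g)\le\tau^2\,\mathrm{Var}(g).$$

So the model has contraction $\tau^2$, and Lemma 1(2) with $p$ slightly above $\tau^2$ gives the upper bound. For the construction, take a complete $d$-ary tree of noisy majorities of depth $\lceil\log_da\rceil$ over independent fair signs. Each edge multiplies a shift in the mean by $\tau m_d/d\ge\tau/\sqrt{2d}$, which gives the stated exponent. □

For example, let variables have at most three parents and conditional probabilities in $[\eta,1-\eta]$. The optimal exponent is $1/2$ for $\eta<1/6$ and exceeds 1 for $\eta>0.212$. Both conditions in Theorem 6 are familiar from noisy computation. For odd $d$, $\tau m_d=1$ is the threshold for reliable formulas [Hajek and Weller, 1991, Evans and Schulman, 2003], and $d\tau^2<1$ rules out reliable circuits [Evans and Schulman, 1999].

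## 6 Errors in Detecting Changes

We return to the statistical task. A *marginal test* at $Y$ receives $N$ independent values of $Y$ from before a change and $N$ from after it. It has level $\alpha$ if it reports a change with probability at most $\alpha$ when both samples come from $P(Y)$.

**Theorem 7 (Type II Errors)** *In a $(d,\tau,\eta)$-model, choose any one change at each of $a$ ancestors of $Y$. The power of a marginal test of level $\alpha$, averaged over these changes, is at most*

$$\alpha+\sqrt{\frac{N(r_Y-1)}{2\eta a}}.$$

*If its power is at least $\alpha+1/4$ against each of them, then $N=\Omega(a^{2\omega})$.*

*Proof:* Relative entropy is at most $\chi^2$ divergence, so by Pinsker's inequality the power against the change at $X$ is at most $\alpha+\sqrt{Nu_X/2}$. Theorem 1 gives $\sum_Xu_X\le(r_Y-1)/\eta$, and Cauchy–Schwarz proves the first claim. Since $P(y)\ge\eta$, we also have $u_X\le4I(X,Y)^2/\eta$. The second claim now follows from Theorem 3. □

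Conversely, in the models of Theorems 4 and 5, $N=O(a^{2\omega+2\epsilon}\log a)$ samples per change identify the descendants of all variables with high probability, by Hoeffding's inequality and a union bound. The best possible sample size thus passes from nearly linear to at least quadratic in $a$ when $d\tau$ falls to 1. Likewise, a guarantee of $O(\gamma^{-2}\log n)$ samples, with $\gamma$ a margin over all ancestral pairs, is at least linear in $a$ for fixed $\eta$.

In a transition sequence the changes accumulate, and the bounds persist if their locations are unpredictable. Suppose that all models in the sequence are $(d,\tau,\eta)$-models and that, given the past, no variable is changed next with probability above $\phi$. Applying Theorem 3 to the current model shows that the next change occurs at an ancestor of $Y$ and moves $P(Y)$ by at least $\gamma$ with probability $O(\phi\gamma^{-1/\omega})$. Theorem 1 does not extend to coordinated sequences. The mechanism of $Y$ could, for instance, be changed into a noisy copy of each parent just before that parent changes.

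These results limit methods that treat an undetected shift as evidence against ancestry. They do not rule out methods that use only detected shifts. On any diagram with at most $d$ parents per variable, let the roots be fair signs, and let every other variable be a sign whose mean is $\tau$ times the average of its parents. Fixing a variable at 1 then moves each of its children by at least $\tau/(2d)$. If this is done separately at each variable and the locations are known, $O(\log n)$ samples per change detect all these shifts without false alarms, with high probability. The transitive closure used in Section 4.5 of [Tian and Pearl, 2001] then recovers all ancestral relations.

## 7 Conclusion

When conditional probabilities are bounded away from zero, no choice of diagram or parameters keeps influentiality at a fixed margin as the number of ancestors grows. Tian and Pearl suggested drawing order information only from the vicinity of a change. Theorem 3 shows that some such restriction is necessary: at margin $\gamma$, a variable can lie in the usable vicinity of only $O(\gamma^{-1/\omega})$ ancestors. Theorems 4 and 5 show that no better exponent holds for all $\eta>0$.

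Two gaps remain. Our constructions lose an arbitrarily small amount in the exponent. For binary variables with symmetric noise, we have determined the exponent exactly only when $\tau m_d>1$, and within $\log 2/(2\log d)$ when $d\tau^2<1$; the range between these conditions is not settled here.

## References

[Al-Najjar and Smorodinsky, 2000] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 92, 2000.

[Angluin et al., 2008] D. Angluin, J. Aspnes, and D. Eisenstat. A simple population protocol for fast robust approximate majority. *Distributed Computing*, 21, 2008.

[Bello and Honorio, 2018] K. Bello and J. Honorio. Computationally and statistically efficient learning of causal Bayes nets using path queries. In *NeurIPS*, 2018. arXiv:1706.00754.

[Chevalley et al., 2024] M. Chevalley, P. Schwab, and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. arXiv:2405.18314, 2024.

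[Evans and Schulman, 1999] W. S. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45, 1999.

[Evans and Schulman, 2003] W. S. Evans and L. J. Schulman. On the maximum tolerable noise of $k$-input gates for reliable computation by formulas. *IEEE Transactions on Information Theory*, 49, 2003.

[Hajek and Weller, 1991] B. Hajek and T. Weller. On the maximum tolerable noise for reliable computation by formulas. *IEEE Transactions on Information Theory*, 37, 1991.

[Ladner and Fischer, 1980] R. E. Ladner and M. J. Fischer. Parallel prefix computation. *Journal of the ACM*, 27, 1980.

[Polyanskiy and Wu, 2017] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

[Tian and Pearl, 2001] J. Tian and J. Pearl. Causal discovery from changes. In *UAI*, 2001. arXiv:1301.2312.

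[Uhler et al., 2013] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, 2013.

[Valiant, 1984] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[van den Berg and Maes, 1994] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22, 1994.

[von Neumann, 1956] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.
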